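# Column-based Matrix Approximation in Every Direction: The Trade-off Between Columns and Batches

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown $n\times m$ matrix is to be approximated from a few of its columns, given an $l$-dimensional approximate row space as side information. We ask for one approximation that fits every linear combination of the rows within a factor $1+\epsilon$ of that combination's own best fit, up to a floor that vanishes when the misfit has rank at most $r$. Without the floor, such an approximation is near-optimal in every unitarily invariant norm and under every reweighting of the rows. Known methods achieve this by reading the whole matrix or on the order of $lr/\epsilon$ columns. We prove that if columns are requested in $R$ batches, the number needed is $(l+r\,l^{1/R})/\epsilon$, up to one logarithmic factor for each fixed $R$. In particular, $\log l$ batches and $\tilde O((l+r)/\epsilon)$ columns suffice. The algorithm runs in polynomial time and assumes nothing about the matrix or the side information. The lower bound applies to all randomized algorithms and already holds for discrete cosine side information.**

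## I. Introduction

Chae, Bac, Saleem, Mallikarjun Sharada and Mitra [1], building on [2], approximate a matrix $\mathbf M$ from a few columns when its rows lie near the row space of a known $l\times m$ matrix $\mathbf S$. In their application a column lists the Hessian eigenvalues at one point of a reaction path, so each column costs a quantum chemistry calculation. Their algorithm, fSCMA, samples columns uniformly. Its spectral error bound assumes incoherence and carries factors that grow with the dimensions of $\mathbf M$.

The question behind this work is how many columns are needed to do as well as a fit of $\mathbf S$ to the whole matrix. A bound in one norm answers it only in part. Such a bound is governed by the directions of largest misfit, and says little about a small row or a difference of rows. The full fit is optimal for all row combinations at once, so we require the same of the approximation. We also count *batches* of columns, because the calculations within a batch can run in parallel.

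Guarantees for all directions are familiar when $\mathbf M$ is fully available. They follow from subspace embeddings of the stacked rows of $\mathbf S$ and $\mathbf M$, or from ridge variants. This is the approach behind multiple-response coresets [3], spectral sketch-and-solve bounds [4] and ridge leverage score sampling [5]. These constructions touch every column, as do the Gaussian queries in [6].

Active regression reads only what it samples. Chen and Price [7] attain relative Frobenius error from one batch of $O(l/\epsilon)$ columns; see also [8], and [9] for $\ell_p$ losses. With Markov's inequality, their method controls every direction using $O(lr/\epsilon)$ columns, where $r$ is the rank or effective rank of the misfit. We know of no better published bound. Table I compares these results.

The difficulty is that the right sampling probabilities depend on the columns that have not been read. We estimate them by combining the exchangeability argument of [10], the ridge scores of [5] and median boosting as in [11]. Those sampling methods go on to score every column. Our method instead uses a few scores to find the *directions of the side information* in which important columns may still be unread, and directs the next batch there. Adaptive allocation between separate populations appears in [12], and geometric batch schedules in [13]. Round lower bounds for general linear measurements of a matrix are proved in [14].

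TABLE I. Columns read and guarantees obtained

| Method | Columns read | Batches | Guarantee |
|---|---|---|---|
| fSCMA [1] | $O(l\log l)$, if incoherent | 1 | spectral, dimension-dependent |
| [3]–[5] | all $m$ | – | by subspace embedding |
| [7] | $O(l/\epsilon)$ | 1 | Frobenius |
| [7] with Markov | $O(lr/\epsilon)$ | 1 | every direction |
| Theorems 1 and 2 | $\tilde\Theta((l+r\,l^{1/R})/\epsilon)$ | $R$ | every direction |

This paper makes three contributions.

- We give an algorithm that matches the full fit in every direction from $\tilde O((l+r)/\epsilon)$ columns, for all $\mathbf M$ and $\mathbf S$.
- We determine the column complexity for every number of batches, up to logarithmic factors.
- We deduce bounds in all unitarily invariant norms, and a column-space bound that holds even when the side information fits poorly.

## II. Problem formulation

### A. Signal model

Let $\mathbf M\in\mathbb R^{n\times m}$ be arbitrary, with columns $\mathbf y_j$. Let $\mathbf S\in\mathbb R^{l\times m}$ be known and of full row rank. The columns of $\mathbf V\in\mathbb R^{m\times l}$ form an orthonormal basis of its row space, and $\mathbf v_j^{\mathsf T}$ is the $j$th row of $\mathbf V$. Write

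$$\mathbf M=\mathbf Q\mathbf V^{\mathsf T}+\mathbf E,\qquad \mathbf Q=\mathbf M\mathbf V,\qquad \mathbf E\mathbf V=\mathbf 0. \tag{1}$$

The misfit $\mathbf E$ has columns $\mathbf e_j$. Any $\hat{\mathbf M}=\hat{\mathbf Q}\mathbf V^{\mathsf T}$ satisfies

$$(\mathbf M-\hat{\mathbf M})(\mathbf M-\hat{\mathbf M})^{\mathsf T}=\mathbf E\mathbf E^{\mathsf T}+\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T},\qquad \boldsymbol\Delta=\hat{\mathbf Q}-\mathbf Q. \tag{2}$$

Thus $\mathbf E$ is the smallest error that the side information allows, in every direction.

### B. Notation and Key Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the pseudo-inverse and $\preccurlyeq$ for the semidefinite order. A tilde over $O$ or $\Theta$ hides polylogarithmic factors. For an integer $r\ge1$, let

$$t_r(\mathbf X)=\frac1r\sum_{i>r}\sigma_i^2(\mathbf X),\qquad t=t_r(\mathbf E),\qquad \boldsymbol\Gamma=\mathbf E\mathbf E^{\mathsf T}+t\mathbf I.$$

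Neither $t$ nor $\boldsymbol\Gamma$ is known to the algorithm.

**Definition 1.** *A matrix $\hat{\mathbf M}$ is an $(\epsilon,r)$-approximation of $\mathbf M$ if, for all $\mathbf u\in\mathbb R^n$,*

$$\|\mathbf u^{\mathsf T}(\mathbf M-\hat{\mathbf M})\|^2\le(1+\epsilon)\|\mathbf u^{\mathsf T}\mathbf E\|^2+\epsilon\,t\,\|\mathbf u\|^2. \tag{3}$$

**Definition 2.** *An $R$-batch algorithm knows $\mathbf S$ and requests at most $R$ sets of columns. Each set may depend on internal randomness and on the columns returned in earlier batches. Its cost $d$ is the largest total number of columns it reads.*

## III. Batched Column-based Matrix Approximation

The algorithm, BCMA, uses the parameters

$$\rho=l^{1/R},\qquad \gamma=\frac{\epsilon}{24000R},\qquad s=\Big\lceil\frac{256(l+r\rho)}{\gamma}\Big\rceil. \tag{4}$$

Let $K$ be the least odd integer above $c_0\log((l+r)/\delta)$, where $\delta$ is the failure probability and $c_0$ is a large absolute constant.

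BCMA maintains an orthogonal projector $\mathbf P$ on $\mathbb R^l$, initially $\mathbf I$. The part of $\mathbf Q$ still to be estimated is $\mathbf Q\mathbf P$. With $k=\operatorname{rank}\mathbf P$, the current batch uses the distribution

$$p_j=\frac{\|\mathbf v_j\|^2}{2l}+\frac{\|\mathbf P\mathbf v_j\|^2}{2k}. \tag{5}$$

A batch is processed in three stages. Their draws are independent and depend only on $\mathbf V$ and $\mathbf P$, so all their columns are requested together.

**(i) Scoring columns.** A *pilot* computes a rough estimate $\tilde{\mathbf Q}$ from $O(l)$ columns by the method of [7] (Lemma 1). It also draws $j_1,\dots,j_s$ from $p$. For any index $j$ with $p_j>0$, set

$$\mathbf a_j=\frac{\mathbf y_j-\tilde{\mathbf Q}\mathbf v_j}{\sqrt{sp_j}},\qquad \mathbf A_j=[\mathbf a_{j_1},\dots,\mathbf a_{j_s},\mathbf a_j],$$

$$\pi_j=\mathbf a_j^{\mathsf T}\big(\mathbf A_j\mathbf A_j^{\mathsf T}+t_r(\mathbf A_j)\mathbf I\big)^\dagger\mathbf a_j\in[0,1]. \tag{6}$$

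This measures how new column $j$ looks to the pilot. The *score* $\omega_j$ is the median of $\pi_j$ over $K$ independent pilots. It is evaluated only on columns that are read.

**(ii) Splitting the row space.** Draw a test sample of $Ks$ indices from $p$ and form

$$\hat{\mathbf H}=\sum_{j\text{ drawn}}\frac{\omega_j}{Ksp_j}\,\mathbf P\mathbf v_j\mathbf v_j^{\mathsf T}\mathbf P. \tag{7}$$

Let $\mathbf P'$ project onto the eigenvectors of $\hat{\mathbf H}$ with eigenvalue above $\gamma$. These directions are postponed. The projector $\mathbf G=\mathbf P-\mathbf P'$ gives the directions that are settled now.

**(iii) Low-rank approximation.** Draw another $Ks$ indices from $p$, and *accept* a draw if $\omega_j<1/300$. Update

$$\mathbf X\leftarrow\mathbf X+\sum_{j\text{ accepted}}\frac{\mathbf y_j\mathbf v_j^{\mathsf T}\mathbf G}{Ksp_j},\qquad \mathbf Y\leftarrow\mathbf Y+\sum_{j\text{ accepted}}\frac{\mathbf v_j\mathbf v_j^{\mathsf T}\mathbf G}{Ksp_j}. \tag{8}$$

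Sums over draws count multiplicity.

> **Algorithm 1** BCMA
>
> **Input:** $\mathbf S$, column access to $\mathbf M$, and parameters $\epsilon,\delta,r,R$.
>
> 1. Set $\mathbf P=\mathbf I$, $\mathbf X=\mathbf 0$ and $\mathbf Y=\mathbf 0$.
> 2. While $\mathbf P\ne\mathbf 0$ and fewer than $R$ batches have been used, request one batch, perform stages (i)–(iii), and set $\mathbf P\leftarrow\mathbf P'$.
>
> **Output:** $\hat{\mathbf M}=\mathbf X\mathbf Y^\dagger\mathbf V^{\mathsf T}$.

As in [1], the output has rank at most $l$. Its columns lie in the span of the sampled columns, and its rows lie in the row space of $\mathbf S$.

## IV. Main theorems and analysis

### A. Main results

Below, $c_1,c_2>0$ are absolute constants.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$, $r\ge1$ and $1\le R\le\log_2(2l)$. For every $\mathbf M$ and $\mathbf S$, BCMA reads*

$$d\le c_1R^2\;\frac{l+r\,l^{1/R}}{\epsilon}\;\log\frac{l+r}{\delta} \tag{9}$$

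*columns in at most $R$ batches. With probability at least $1-\delta$, its output satisfies $\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T}\preccurlyeq\epsilon\boldsymbol\Gamma$ and is therefore an $(\epsilon,r)$-approximation.*

The discrete cosine transform (DCT) side information has entries $\cos(k\pi(j-\frac12)/m)$, for $0\le k<l$ and $1\le j\le m$. Its row space is also that of polynomial side information at Chebyshev coordinates.

**Theorem 2.** *For all $l,r,R\ge1$ and $0<\epsilon\le1/40$, there are $n$ and $m$ for which the following holds with DCT side information. Suppose an $R$-batch algorithm returns an $(\epsilon,r)$-approximation with probability at least $0.9$ for every $\mathbf M$ of rank at most $r$. Then*

$$d\ge\frac{c_2}{\epsilon}\Big(l+r+\frac{r\,l^{1/R}}{R^2}\Big). \tag{10}$$

*The algorithm may use unlimited computation and may output any matrix.*

The proofs are in Appendices C–G.

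### B. Discussion

**Interpreting the trade-off.** Take $r=l$ with $\epsilon$ and $\delta$ fixed. Up to a logarithm, one batch needs $l^2$ columns, two need $l^{3/2}$, and three need $l^{4/3}$. To reach $l\operatorname{polylog}l$ columns, $\Theta(\log l/\log\log l)$ batches are necessary and sufficient.

For $R=1$, running [7] with accuracy $\epsilon/(20r)$ gives $\mathbb E\operatorname{tr}(\boldsymbol\Gamma^\dagger\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T})\le\epsilon/10$, by (12) below. This is the $O(lr/\epsilon)$ entry in Table I. Theorem 2 shows that it is optimal for one batch.

**Interpreting the error.** The following bounds all hold on the event of Theorem 1.

1. *Every norm and weighting.* Suppose $\operatorname{rank}\mathbf E\le r$, which is automatic for $r=n$. By (2) and monotonicity of eigenvalues, every matrix $\mathbf T$ and every unitarily invariant norm $\mathsf N$ satisfy
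$$\mathsf N\big(\mathbf T(\mathbf M-\hat{\mathbf M})\big)\le\sqrt{1+\epsilon}\,\min_{\mathbf Z}\mathsf N\big(\mathbf T(\mathbf M-\mathbf Z\mathbf S)\big).$$
2. *Every singular value.* For any $r$ and all $i$, we have $\sigma_i^2(\mathbf M-\hat{\mathbf M})\le(1+\epsilon)\sigma_i^2(\mathbf E)+\epsilon t$.
3. *Schatten norms.* Let $2\le q\le\infty$. Since $\operatorname{rank}\boldsymbol\Delta\le l$, we have $\|\boldsymbol\Delta\|_{S_q}^2\le\epsilon(\|\mathbf E\|_{S_q}^2+l^{2/q}t)$. Also $t\le n^{1-2/q}\|\mathbf E\|_{S_q}^2/r$. Hence $r\ge l^{2/q}n^{1-2/q}$ gives $\|\mathbf M-\hat{\mathbf M}\|_{S_q}^2\le(1+2\epsilon)\|\mathbf E\|_{S_q}^2$.

**Weak side information.** The column space is recovered accurately even when $\mathbf E$ is comparable to $\mathbf M$.

**Corollary 1.** *Let $\kappa>0$, and suppose $\|\mathbf V^{\mathsf T}\mathbf x\|\ge\kappa\|\mathbf x\|$ on the top-$k$ right singular space of $\mathbf M$. Let $\hat{\mathbf M}$ be an $(\epsilon,r)$-approximation with $\epsilon\le\kappa^2/4$, and let $\mathbf P_{\hat M}$ project onto its column space. Then*

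$$\|(\mathbf I-\mathbf P_{\hat M})\mathbf M\|\le\frac4\kappa\,\sigma_{k+1}(\mathbf M)+\sqrt{t_r(\mathbf M)}.$$

*Proof.* Take a unit vector $\mathbf u$ with $\mathbf u^{\mathsf T}\hat{\mathbf M}=\mathbf 0$, and put $\mathbf f=\mathbf u^{\mathsf T}\mathbf M$. By (3), $\|\mathbf f\mathbf V\|^2\le\epsilon(\|\mathbf f\|^2+t)$. The part of $\mathbf f$ outside the top-$k$ space has norm at most $\sigma_{k+1}(\mathbf M)$. Therefore

$$\kappa\|\mathbf f\|-2\sigma_{k+1}(\mathbf M)\le\|\mathbf f\mathbf V\|\le\tfrac\kappa2\big(\|\mathbf f\|+\sqrt t\big).$$

Rearrange and use $t\le t_r(\mathbf M)$. ∎

**Comparison with fSCMA.** Under incoherence, the squared spectral error stated in [1] is $O(n/d+m-l)\,\sigma_{l+1}^2(\mathbf M)+O(m/d)\|\mathbf E\|^2$. Given $d\ge l\operatorname{polylog}l$ columns and $\lceil\log_2l\rceil$ batches, take $\epsilon=1/4$ and the largest $r$ allowed by (9). Then $r\ge l$, and item 2 gives

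$$\|\mathbf M-\hat{\mathbf M}\|^2\le\tfrac54\|\mathbf E\|^2+\tilde O\Big(\frac{\min\{n,m\}}{d}\Big)\sigma_{r+1}^2(\mathbf M),$$

with no incoherence assumption.

**Time complexity.** BCMA uses the procedure of [7], one singular value decomposition per pilot and scored column, and one $l\times l$ eigendecomposition per batch. Its running time is polynomial in $n$, $m$ and the bound (9). The constants have not been optimized.

## V. Proof Sketch and Key Lemmas

Fix a batch and condition on all earlier ones. The ideal score of column $j$ is

$$\xi_j=\min\{1,x_j\},\qquad x_j=\frac{\mathbf e_j^{\mathsf T}\boldsymbol\Gamma^\dagger\mathbf e_j}{sp_j}.$$

Put $\beta=2l/s$. The set of underestimated columns is

$$\mathcal B=\{j:\ x_j\ge64\beta,\ \omega_j<\xi_j/300\}.$$

**Proposition 1.** *With probability at least $1-3re^{-K/32}$ over the pilots,*

$$\sum_jp_j\omega_j\le\frac{64r}{s},\qquad \sum_{j\in\mathcal B}p_j\xi_j\le\frac{e^{-K/8}}{s}. \tag{11}$$

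**Remark.** The pilots need not approximate $\boldsymbol\Gamma$, and they may miss most of its range. We use only that the scores are small on average and rarely too low.

Define the whitened column and the error of the batch by

$$\mathbf z_j=\begin{bmatrix}\mathbf v_j\\ \boldsymbol\Gamma^{\dagger/2}\mathbf e_j\end{bmatrix},\qquad \boldsymbol\Theta=\sum_{j\text{ accepted}}\frac{\mathbf z_j\mathbf v_j^{\mathsf T}\mathbf G}{Ksp_j}-\begin{bmatrix}\mathbf G\\ \mathbf 0\end{bmatrix}.$$

**Proposition 2.** *Fix pilots satisfying (11). With probability at least $1-10(l+r+K)e^{-K/8}$,*

$$\operatorname{rank}\mathbf P'<k/\rho\qquad\text{and}\qquad\|\boldsymbol\Theta\|^2\le6000\gamma.$$

**Remark.** Each batch settles all but a fraction $1/\rho$ of the remaining directions, so none remain after $R$ batches.

For the lower bound, call a run *incomplete* if $\operatorname{rank}\mathbf M\le r$ and some nonzero $\mathbf f=\mathbf u^{\mathsf T}\mathbf M$ vanishes on every column read, although $\|\mathbf f\mathbf V\|^2\ge\epsilon\|\mathbf f\|^2$. Call a random matrix *invariant* if it has the form $\mathbf M=\mathbf O\mathbf M_0$, with $\mathbf O$ Haar orthogonal and independent of $\mathbf M_0$.

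**Proposition 3.** *Let $\mathbf M$ be invariant and the algorithm deterministic. The probability that $\operatorname{rank}\mathbf M\le r$ and (3) fails is at least half the probability that the run is incomplete.*

**Proposition 4.** *In the setting of Theorem 2, there is an invariant $\mathbf M$ on which every deterministic $R$-batch algorithm violating (10) has an incomplete run with probability at least $0.3$.*

**Remark.** The hard matrix consists of groups of columns with different ranks. The rank of a group stays hidden until about that many of its nonzero columns are read. Each batch can therefore narrow the search for a group of highest rank only by a limited factor.

## VI. Conclusions

With side information, a few columns suffice to match the full least-squares fit in every direction. The number required is $(l+r\,l^{1/R})/\epsilon$ up to logarithmic factors, and does not depend on the dimensions or coherence of the matrix.

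The bounds (9) and (10) differ by a factor of at most $O(R^4\log((l+r)/\delta))$, which we have not removed. The hard matrices have widely separated singular values, so fewer batches may suffice for a well-conditioned misfit. The results are theoretical, and no numerical experiments are reported.

## Appendix A. Technical preliminaries

Every matrix $\mathbf A$ satisfies

$$\operatorname{tr}\big[\mathbf A\mathbf A^{\mathsf T}(\mathbf A\mathbf A^{\mathsf T}+t_r(\mathbf A)\mathbf I)^\dagger\big]\le2r. \tag{12}$$

The top $r$ singular values contribute at most one each, and the others contribute at most $r$ in total. Together with (1), this gives

$$\sum_j\mathbf z_j\mathbf z_j^{\mathsf T}\preccurlyeq\mathbf I,\qquad \sum_j\|\mathbf z_j\|^2\le l+2r,\qquad \sum_j\mathbf z_j\mathbf v_j^{\mathsf T}=\begin{bmatrix}\mathbf I\\ \mathbf 0\end{bmatrix}. \tag{13}$$

From (4), (5) and (12),

$$\frac{\|\mathbf v_j\|^2}{sp_j}\le\beta\le\frac{\gamma}{128},\qquad \frac{\|\mathbf z_j\|^2}{sp_j}\le\beta+x_j,\qquad \sum_jp_jx_j\le\frac{2r}{s}. \tag{14}$$

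An index with $p_j=0$ has $\mathbf v_j=\mathbf 0$. Such indices are omitted from sums involving scores.

## Appendix B. Prior results

**Lemma 1** ([7, Theorem 1.1]). *An efficient randomized procedure selects $O(l)$ weighted indices from $\mathbf V$ alone. For each fixed $\mathbf f\in\mathbb R^m$, the weighted least-squares coefficients $\tilde{\mathbf q}$ satisfy $\mathbb E\|\tilde{\mathbf q}-\mathbf V^{\mathsf T}\mathbf f\|^2\le\|\mathbf f-\mathbf V\mathbf V^{\mathsf T}\mathbf f\|^2$.*

A pilot fits all rows of $\mathbf M$ with the same weights. By linearity, Lemma 1 applies to each $\mathbf M^{\mathsf T}\mathbf u$. Hence $\mathbf D=\tilde{\mathbf Q}-\mathbf Q$ satisfies

$$\mathbb E[\mathbf D\mathbf D^{\mathsf T}]\preccurlyeq\mathbf E\mathbf E^{\mathsf T}. \tag{15}$$

**Lemma 2** (matrix Chernoff [15, Theorem 5.1.1]). *Suppose independent positive semidefinite $l\times l$ matrices have norms at most $1/K$ and means summing to $\mathbf I$. Then their sum dominates $\mathbf I/2$ with probability at least $1-le^{-K/8}$.*

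**Lemma 3** (intrinsic matrix Bernstein [15, Theorem 7.3.1]). *Let $\mathbf Z$ be a sum of independent centered matrices of norm at most $L$. Suppose $\mathbb E[\mathbf Z\mathbf Z^{\mathsf T}]\preccurlyeq\mathbf U_1$ and $\mathbb E[\mathbf Z^{\mathsf T}\mathbf Z]\preccurlyeq\mathbf U_2$, and put $\nu=\max\{\|\mathbf U_1\|,\|\mathbf U_2\|\}$. For $\tau\ge\sqrt\nu+L/3$,*

$$\mathbb P(\|\mathbf Z\|\ge\tau)\le4\,\frac{\operatorname{tr}\mathbf U_1+\operatorname{tr}\mathbf U_2}{\nu}\exp\Big(-\frac{\tau^2/2}{\nu+L\tau/3}\Big).$$

## Appendix C. Proof of Theorem 1

Each batch reads $O(Ks)$ columns, which gives (9). For large $c_0$, a union bound shows that the conclusions of Propositions 1 and 2 hold in all batches with probability at least $1-\delta$. We work on this event.

The final $\mathbf P$ has rank below $l/\rho^R=1$, so it is zero. The projectors $\mathbf G_i$ of the batches are therefore mutually orthogonal and sum to $\mathbf I$. By (8),

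$$\sum_i\boldsymbol\Theta_i=\begin{bmatrix}\mathbf Y-\mathbf I\\ \boldsymbol\Gamma^{\dagger/2}(\mathbf X-\mathbf Q\mathbf Y)\end{bmatrix}.$$

Since $\boldsymbol\Theta_i=\boldsymbol\Theta_i\mathbf G_i$, we have $\boldsymbol\Theta_i\boldsymbol\Theta_{i'}^{\mathsf T}=\mathbf 0$ for $i\ne i'$. Hence

$$\Big\|\sum_i\boldsymbol\Theta_i\Big\|^2\le\sum_i\|\boldsymbol\Theta_i\|^2\le6000R\gamma=\epsilon/4.$$

Thus $\mathbf Y$ is invertible with $\|\mathbf Y^{-1}\|\le2$, and $\boldsymbol\Delta=(\mathbf X-\mathbf Q\mathbf Y)\mathbf Y^{-1}$ satisfies $\|\boldsymbol\Gamma^{\dagger/2}\boldsymbol\Delta\|^2\le\epsilon$. The columns of $\boldsymbol\Delta$ are combinations of the $\mathbf e_j$, so they lie in the range of $\boldsymbol\Gamma$. It follows that $\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T}\preccurlyeq\epsilon\boldsymbol\Gamma$, and (2) gives (3). ∎

## Appendix D. Proof of Proposition 1

*The scores are small on average.* Consider one pilot, condition on $\tilde{\mathbf Q}$, and draw $j$ from $p$. The $s+1$ columns of $\mathbf A_j$ are exchangeable. By (12), the quadratic form in (6) sums to at most $2r$ over these columns. Hence $\mathbb E\sum_jp_j\pi_j\le2r/s$.

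Call a pilot *good* if $\sum_jp_j\pi_j\le16r/s$, which has probability at least $7/8$. By Hoeffding's inequality, at least $3K/4$ pilots are good, except with probability $e^{-K/32}$. In that case, for each $j$, at least $K/4$ good pilots have $\pi_j\ge\omega_j$. So $\omega_j\le(4/K)\sum_{\text{good}}\pi_j$. Summing against $p_j$ proves the first inequality in (11).

*The scores are rarely too low.* Fix $j$ with $x=x_j\ge64\beta$, and consider one pilot. Put

$$\bar{\mathbf e}=\frac{\mathbf e_j}{\sqrt{sp_j}},\qquad \bar{\mathbf v}=\frac{\mathbf v_j}{\sqrt{sp_j}},\qquad \mathbf u=\boldsymbol\Gamma^\dagger\bar{\mathbf e}.$$

Then $\mathbf a_j=\bar{\mathbf e}-\mathbf D\bar{\mathbf v}$, $\|\bar{\mathbf v}\|^2\le\beta\le1$, and

$$\mathbf u^{\mathsf T}\bar{\mathbf e}=\|\mathbf u^{\mathsf T}\mathbf E\|^2+t\|\mathbf u\|^2=x.$$

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the top $r$ left singular vectors of $\mathbf E$. Then

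$$\|\boldsymbol\Pi\mathbf E\|_F^2=rt,\qquad \|\boldsymbol\Pi\bar{\mathbf e}\|^2\le(\sigma_{r+1}^2(\mathbf E)+t)\,x\le2rtx.$$

The Eckart–Young theorem gives $t_r(\mathbf A_j)\le\|\boldsymbol\Pi\mathbf A_j\|_F^2/r$. Using $\|\boldsymbol\Pi\mathbf a_j\|^2\le2\|\boldsymbol\Pi\bar{\mathbf e}\|^2+2\|\boldsymbol\Pi\mathbf D\bar{\mathbf v}\|^2$ and $t\|\mathbf u\|^2\le x$, we obtain

$$\mathbf u^{\mathsf T}\big(\mathbf A_j\mathbf A_j^{\mathsf T}+t_r(\mathbf A_j)\mathbf I\big)\mathbf u\le(\mathbf u^{\mathsf T}\mathbf a_j)^2+4x^2+Z, \tag{16}$$

where

$$Z=\sum_{i=1}^s(\mathbf u^{\mathsf T}\mathbf a_{j_i})^2+\frac{\|\mathbf u\|^2}{r}\Big(\sum_{i=1}^s\|\boldsymbol\Pi\mathbf a_{j_i}\|^2+2\|\boldsymbol\Pi\mathbf D\bar{\mathbf v}\|^2\Big).$$

By (1) and (15),

$$\mathbb E\sum_{i=1}^s\mathbf a_{j_i}\mathbf a_{j_i}^{\mathsf T}\preccurlyeq\mathbf E\mathbf E^{\mathsf T}+\mathbb E[\mathbf D\mathbf D^{\mathsf T}]\preccurlyeq2\mathbf E\mathbf E^{\mathsf T},$$

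and $\mathbb E\|\boldsymbol\Pi\mathbf D\bar{\mathbf v}\|^2\le\mathbb E\|\boldsymbol\Pi\mathbf D\|_F^2\le rt$. Therefore $\mathbb EZ\le2\|\mathbf u^{\mathsf T}\mathbf E\|^2+4t\|\mathbf u\|^2\le4x$. Similarly, $\mathbb E(\mathbf u^{\mathsf T}\mathbf D\bar{\mathbf v})^2\le\beta x\le x^2/64$.

Two applications of Markov's inequality show that, with probability at least $7/8$, both $Z\le64x$ and $\mathbf u^{\mathsf T}\mathbf a_j\ge x/2$. On this event, Cauchy–Schwarz and (16) give

$$\pi_j\ge\frac{(\mathbf u^{\mathsf T}\mathbf a_j)^2}{(\mathbf u^{\mathsf T}\mathbf a_j)^2+4x^2+Z}\ge\frac{x}{17x+256}\ge\frac{\xi_j}{300}.$$

Hoeffding's inequality over the $K$ pilots now gives $\mathbb P(j\in\mathcal B)\le e^{-K/4}$. By (14), $\mathbb E\sum_{j\in\mathcal B}p_j\xi_j\le2re^{-K/4}/s$. So the second inequality in (11) fails with probability at most $2re^{-K/8}$. ∎

## Appendix E. Proof of Proposition 2

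*Few directions are postponed.* The scores of the test sample are independent and lie in $[0,1]$. By (11), their sum has mean at most $64rK$. By Chernoff's bound, the sum is at most $128rK$ except with probability $e^{-K}$. Since $\|\mathbf P\mathbf v_j\|^2\le2kp_j$, we then have

$$\operatorname{tr}\hat{\mathbf H}\le256kr/s\le\gamma k/\rho.$$

Hence fewer than $k/\rho$ eigenvalues exceed $\gamma$.

*The settled directions carry little score.* Let $\mathbf H=\mathbb E\hat{\mathbf H}=\sum_j\omega_j\mathbf P\mathbf v_j\mathbf v_j^{\mathsf T}\mathbf P$. Each summand in (7) has norm at most $\gamma/K$. Add $K$ deterministic summands $\gamma\mathbf I/K$, and conjugate by $(\mathbf H+\gamma\mathbf I)^{-1/2}$. Lemma 2 gives $\mathbf H\preccurlyeq2\hat{\mathbf H}+\gamma\mathbf I$, except with probability $le^{-K/8}$.

Condition on such a test sample, and write $\mathbf b_j=\mathbf G\mathbf v_j$. Since $\mathbf G\hat{\mathbf H}\mathbf G\preccurlyeq\gamma\mathbf I$,

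$$\sum_j\omega_j\mathbf b_j\mathbf b_j^{\mathsf T}\preccurlyeq3\gamma\mathbf I. \tag{17}$$

Outside $\mathcal B$ we have $\xi_j\le300\omega_j+64\beta$. By (11) and (14), $\sum_{j\in\mathcal B}\xi_j\|\mathbf v_j\|^2\le\beta$. Consequently

$$\sum_j\xi_j\mathbf b_j\mathbf b_j^{\mathsf T}\preccurlyeq(900\gamma+65\beta)\mathbf I\preccurlyeq901\gamma\mathbf I. \tag{18}$$

*Bias.* Let $\mathcal L=\{j:\omega_j<1/300,\ x_j<1\}$. An accepted index outside $\mathcal L$ belongs to $\mathcal B$ and has $\xi_j=1$. By (11), stage (iii) draws such an index with probability at most $Ke^{-K/8}$. Outside that event, the sum in $\boldsymbol\Theta$ equals a sum of $Ks$ independent copies of

$$\mathbf T=\mathbf 1_{\{j\in\mathcal L\}}\frac{\mathbf z_j\mathbf b_j^{\mathsf T}}{Ksp_j},\qquad j\sim p.$$

By (13), the mean of this sum differs from $\begin{bmatrix}\mathbf G\\ \mathbf 0\end{bmatrix}$ by $\sum_{j\notin\mathcal L}\mathbf z_j\mathbf b_j^{\mathsf T}$. For $j\notin\mathcal L$ we have $1\le300\omega_j+\xi_j$. Thus (13), (17) and (18) give

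$$\Big\|\sum_{j\notin\mathcal L}\mathbf z_j\mathbf b_j^{\mathsf T}\Big\|\le\Big\|\sum_{j\notin\mathcal L}\mathbf b_j\mathbf b_j^{\mathsf T}\Big\|^{1/2}\le\sqrt{1801\gamma}\le43\sqrt\gamma.$$

*Fluctuation.* By (14), $\|\mathbf T\|\le\sqrt{2\beta}/K$, so $\|\mathbf T-\mathbb E\mathbf T\|\le\sqrt\gamma/K$. By (14) and (18),

$$Ks\,\mathbb E[\mathbf T\mathbf T^{\mathsf T}]\preccurlyeq\frac\beta K\sum_j\mathbf z_j\mathbf z_j^{\mathsf T},$$

$$Ks\,\mathbb E[\mathbf T^{\mathsf T}\mathbf T]\preccurlyeq\frac1K\sum_{j\in\mathcal L}(\beta+\xi_j)\mathbf b_j\mathbf b_j^{\mathsf T}\preccurlyeq\frac{902\gamma}{K}\mathbf I.$$

Apply Lemma 3 with $\nu=902\gamma/K$ and $\tau=31\sqrt\gamma$. By (13), the two variance bounds have total trace at most $2(l+r)\nu$. So the sum lies within $31\sqrt\gamma$ of its mean, except with probability $8(l+r)e^{-K/2}$.

Altogether $\|\boldsymbol\Theta\|\le74\sqrt\gamma$. Adding the four failure probabilities completes the proof. ∎

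## Appendix F. Proof of Proposition 3

Let $\mathbf M'$ be obtained from $\mathbf M$ by the reflection of $\mathbb R^n$ that fixes the span of the columns read and negates its orthogonal complement. The algorithm has the same run and the same output on $\mathbf M$ and $\mathbf M'$.

The map $\mathbf M\mapsto\mathbf M'$ preserves the distribution. To see this, fix an index set $\mathcal I$ and reflect in the span of $\mathbf M_{\mathcal I}$. The result is $\mathbf O\mathbf J\mathbf M_0$, where the reflection $\mathbf J$ depends only on $\mathbf M_0$. Given $\mathbf M_0$, the matrix $\mathbf O\mathbf J$ is Haar. The event that the algorithm reads exactly $\mathcal I$ depends only on $\mathbf M_{\mathcal I}$, which is unchanged. Summing over $\mathcal I$ proves the claim.

Suppose the run on $\mathbf M$ is incomplete, with witness $\mathbf f=\mathbf u^{\mathsf T}\mathbf M$. Then $\mathbf u^{\mathsf T}\mathbf M'=-\mathbf f$, so the run on $\mathbf M'$ is incomplete too. Moreover,

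$$\max_\pm\|\pm\mathbf f-\mathbf u^{\mathsf T}\hat{\mathbf M}\|^2\ge\|\mathbf f\|^2>(1+\epsilon)(1-\epsilon)\|\mathbf f\|^2\ge(1+\epsilon)\|\mathbf f-\mathbf f\mathbf V\mathbf V^{\mathsf T}\|^2.$$

Both matrices have $t=0$, so (3) fails for at least one of them. ∎

## Appendix G. Proof of Proposition 4 and Theorem 2

Put $\theta=20\epsilon\le1/2$ and $m=lN$, with $N$ large. Split the columns into $l$ groups of $N$ consecutive indices. Let $\chi_j$ be independent Bernoulli($\theta$) variables, and call column $j$ *active* if $\chi_j=1$.

**Lemma 4.** *Fix a group $b$, and let $\mathbf g_j$ be independent standard Gaussian vectors of fixed dimension, independent of $\chi$. With probability tending to one as $N\to\infty$, the following holds for all $\|\mathbf w\|\le1$. The row $\mathbf f$ with entries $\chi_j(1+\mathbf w^{\mathsf T}\mathbf g_j)$ on $b$, and zero elsewhere, is nonzero and satisfies $\|\mathbf f\mathbf V\|^2\ge\epsilon\|\mathbf f\|^2$.*

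*Proof.* The angles $\alpha_j=\pi(j-\frac12)/m$ of the group lie within $\pi/(2l)$ of a center $\bar\alpha$. Let

$$F(\alpha)=\Big(\frac{\sin(l\alpha/2)}{l\sin(\alpha/2)}\Big)^2$$

be the Fejér kernel, which has degree $l-1$ and mean $1/l$. The vector with entries $F(\alpha_j-\bar\alpha)+F(\alpha_j+\bar\alpha)$ lies in the row space of $\mathbf S$. Its entries are in $[0,2]$, sum to $2N$, and exceed $0.8$ on $b$. Its normalization $\boldsymbol\phi$ therefore satisfies $\sum_{j\in b}\phi_j\ge0.4\sqrt N$.

The sums $\sum_{j\in b}\phi_j(\chi_j-\theta)$ and $\sum_{j\in b}\phi_j\chi_j\mathbf g_j$ have second moments bounded independently of $N$. So, in probability and uniformly in $\mathbf w$,

$$\|\mathbf f\mathbf V\|\ge\mathbf f\boldsymbol\phi\ge(0.4\theta-o(1))\sqrt N.$$

The law of large numbers gives $\|\mathbf f\|^2\le(2\theta+o(1))N$, also uniformly. Hence $\|\mathbf f\mathbf V\|^2/\|\mathbf f\|^2\ge1.6\epsilon-o(1)$. ∎

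It suffices to treat whichever of the three terms in (10) is largest.

### A. The term $r\,l^{1/R}/(R^2\epsilon)$

Let $\rho=l^{1/R}$ and $h_0=0$. For $1\le i\le R$, put

$$h_i=\Big\lfloor\frac{r\rho^i}{10^4\,lR}\Big\rfloor,\qquad q_i=\frac{h_i}{6\theta}.$$

We may assume $\rho\ge2$ and $h_1\ge10$. Otherwise this term is $O((l+r)/\epsilon)$ and Part B applies.

*Construction.* Give the groups independent levels $L_b\in\{0,\dots,R\}$, with $\mathbb P(L_b=i)=\rho^{-i}/2$ for $i\ge1$. Each group has its own rows of $\mathbf M_0$, disjoint from those of other groups. These form $R$ layers, with $200h_i$ rows in layer $i$, together with one extra row.

Scales $1=\eta_1\ge\dots\ge\eta_R>0$ will be chosen after $N$. Let $\mathbf g_{j,i}$ be independent standard Gaussian vectors. A column $j$ of group $b$ has

- the entries $\chi_j\eta_i\mathbf g_{j,i}$ in layer $i$, for each $i\le L_b$;
- the entry $\chi_j\eta_R$ in the extra row, if $L_b=R$;
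- zeros elsewhere.

Set $\mathbf M=\mathbf O\mathbf M_0$. Since $\mathbb P(L_b\ge i)\le\rho^{-i}$, the expected rank is at most $\sum_i201h_il\rho^{-i}\le0.03r$. So the rank exceeds $r$ with probability at most $0.03$. Since $\mathbb P(L_b=R)=1/(2l)$, some group has level $R$ with probability at least $1-e^{-1/2}>0.39$.

*Regular groups.* List the columns of a group in the order in which they are read, ordering by index within a batch and placing unread columns last. Condition on $\mathbf O$, the levels and the other groups. Each next index then depends only on the columns already listed. Hence the listed data $(\chi_j,\mathbf g_{j,1},\dots,\mathbf g_{j,R})$ are independent, with their original distribution.

Call a group of level $R$ *regular* if:

1. for each $i$, its first $\lfloor q_i\rfloor$ columns include at most $h_i$ active ones;
2. some $\mathbf w$ with $\|\mathbf w\|\le1$ satisfies $\mathbf w^{\mathsf T}\mathbf g_{j,R}=-1$ on its first $h_R$ active columns;
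3. the conclusion of Lemma 4 holds with $\mathbf g_j=\mathbf g_{j,R}$.

Condition 1 fails with probability at most $\sum_i2^{-h_i}\le0.002$, by Chernoff's bound. In condition 2, the inverse Wishart mean shows that the solution of least norm has $\mathbb E\|\mathbf w\|^2\le h_R/(199h_R-1)\le1/198$. Fix $N$ so large that a group of level $R$ is irregular with probability at most $0.01$. This choice depends on neither the scales nor the algorithm.

*Levels stay hidden.* Let $F_{b,i}$ be the event that

- at most $h_{i-1}$ active columns of $b$ are read in the first $i-1$ batches, and
- more than $q_i$ columns of $b$ are read in the first $i$ batches.

We choose the scales so that, for $i\ge2$ and every algorithm,

$$\mathbb P(F_{b,i}\mid L_b=R)\le\mathbb P(F_{b,i}\mid L_b=i-1)+\frac1{100R}. \tag{19}$$

Suppose $\eta_1,\dots,\eta_{i-1}$ are fixed. Condition on $\chi$, and fix a set $\mathcal I$ containing at most $h_{i-1}$ active columns of $b$. Because $\mathbf O$ is Haar, the law of $\mathbf M_{\mathcal I}$ is determined by the law of its Gram matrix. That matrix is block diagonal, with independent blocks for the groups.

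If $L_b=i-1$, the active part of block $b$ is a sum of independent Wishart matrices. One of them has $200h_{i-1}$ degrees of freedom, so the sum has a density on the symmetric matrices. If $L_b=R$, an independent matrix is added. It tends to zero in probability as $\eta_i\to0$, uniformly over the later scales.

Translation is continuous in $L^1$, and there are finitely many block sizes. Thus, for small $\eta_i$, the two laws of $\mathbf M_{\mathcal I}$ are within total variation distance $2^{-m}/(100R)$ for all such $\mathcal I$. The event that the first $i-1$ batches read exactly $\mathcal I$ and $F_{b,i}$ occurs depends only on $\chi$ and $\mathbf M_{\mathcal I}$, because these determine batch $i$. Summing over $\mathcal I$ proves (19).

*Counting.* By (19), for $i\ge2$,

$$\mathbb P(F_{b,i},\,L_b=R)\le\frac{\rho^{i-1}}{l}\,\mathbb P(F_{b,i})+\frac1{200Rl}.$$

This also holds for $i=1$, because the first batch is fixed in advance. For each $i$, at most $d/q_i$ of the events $F_{b,i}$ occur. Using $h_i\ge r\rho^i/(2\cdot10^4\,lR)$,

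$$\sum_{b,i}\mathbb P(F_{b,i},\,L_b=R)\le\sum_{i=1}^R\frac{\rho^{i-1}d}{l\,q_i}+0.005\le\frac{12\cdot10^4\,\theta R^2d}{r\rho}+0.005.$$

The right side is at most $0.02$ when $d$ is below a small constant multiple of $r\rho/(R^2\epsilon)$.

So, with probability at least $0.39-0.03-0.005-0.02>0.3$, the rank is at most $r$ and there is a regular group $b$ of level $R$ for which no $F_{b,i}$ occurs. By condition 1 and induction on $i$, the first $i$ batches read at most $q_i$ columns of $b$, of which at most $h_i$ are active.

Take $\mathbf w$ from condition 2. Combining the extra row of $b$ with its layer $R$ shows that the row $\mathbf f$ of Lemma 4 lies in the row space of $\mathbf M$. It vanishes on every column read. By condition 3, the run is incomplete.

### B. The terms $l/\epsilon$ and $r/\epsilon$

For $l/\epsilon$, choose a group $b$ uniformly at random. Let $\mathbf M_0$ have one nonzero row, equal to $\chi_j$ on $b$ and zero elsewhere. While it sees only zero columns, the algorithm follows a fixed list of at most $d$ indices. This list contains an active column of $b$ with probability at most $\theta d/l$. By Lemma 4 with $\mathbf w=\mathbf 0$, the run is incomplete with probability at least $1-\theta d/l-o(1)$.

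For $r/\epsilon$, put $h=\lfloor(r-1)/200\rfloor$. If $h<10$, the previous case covers this term. Otherwise use the construction of Part A with a single nonzero group, having one layer of $200h$ rows and the extra row. The rank is at most $r$, and the group is regular with probability at least $0.99$. If $d\le h/(6\theta)$, regularity makes the run incomplete, whatever the number of batches. This proves Proposition 4. ∎

### C. Proof of Theorem 2

Suppose a randomized algorithm violates (10). For each value of its internal randomness, Propositions 3 and 4 show that, with probability at least $0.15$, the input has rank at most $r$ and (3) fails. By averaging, some fixed matrix of rank at most $r$ causes failure with probability above $0.1$. This contradicts the hypothesis. ∎
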